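\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{Drift parameter estimation for reflected stochastic differential equations: a short proof without ergodic theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the strong consistency and asymptotic normality of the maximum likelihood and least squares estimators studied by Han and Zhang for nonlinear stochastic differential equations with two reflecting barriers. It\^o's formula is applied to one explicit function and to one exponential. No Markov property, recurrence, ergodic theorem or martingale limit theorem is invoked, and the drift function need only be continuous. We correct a sign in the density that determines the asymptotic variance. We also prove the corresponding result for one barrier.
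\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

On a filtered probability space satisfying the usual conditions, take a standard Brownian motion $W$ with respect to the filtration, and consider the reflected stochastic differential equation (SDE)
\begin{equation}\label{eqmodel}
\left\{
\begin{aligned}
&\dd X_t=\theta f(X_t)\,\dd t+\sigma\,\dd W_t+\dd L_t-\dd R_t,\\
&X_0=x\in[l,u].
\end{aligned}
\right.
\end{equation}
The finite barriers $l<u$, the number $\sigma>0$ and the function $f$ are known, and $\theta$ is to be estimated. A solution is a continuous adapted triple $(X,L,R)$, defined for all $t\geq0$, such that $X$ stays in $[l,u]$, the processes $L$ and $R$ are nondecreasing and start at $0$, and the measures $\dd L$ and $\dd R$ are carried by $\{t:X_t=l\}$ and $\{t:X_t=u\}$ respectively. Such equations describe queues and regulated prices \cite{Harrison1985,Han2016}.

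The maximum likelihood estimator (MLE) for reflected Ornstein--Uhlenbeck processes is studied in \cite{Bo2011}. For Lipschitz $f$, consistency and asymptotic normality of the MLE and of the least squares estimator (LSE) are the main results of Han and Zhang \cite{HanZhang2022}. Their argument draws on the ergodic theory of constrained diffusions \cite{Budhiraja2007}, a consistency lemma for maximizers \cite{Amemiya1973} and the martingale central limit theorem. The standard argument for a linear parameter, as for the ergodic diffusions of \cite{Kutoyants2004}, can dispense with the lemma on maximizers. It still needs positive recurrence, the invariant law, an ergodic theorem valid from every starting point, and the limit theorems for martingales.

Our proof replaces these inputs by two computations. The first shows that $\int_0^Tf^2(X_t)\,\dd t$ is a linear function of $T$, plus a bounded term, plus a stochastic integral with bounded integrand. The second is the exponential martingale: a real exponent gives consistency, and an imaginary exponent gives normality. The existence of an invariant law is never used.

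Both devices are classical, and the closest earlier works are the following. The explicit solution of the Poisson equation in Lemma \ref{lemP} appears in Glynn and Wang \cite[Section 4]{GlynnWang2013}, whose limit theorem assumes Harris recurrence; see \cite{Huang2013} for the reflected Ornstein--Uhlenbeck case. Mattingly, Stuart and Tretyakov \cite[Section 4.2]{Mattingly2010} explain how a bounded solution of the Poisson equation gives a strong law from every starting point. They work on a torus, obtain the solution from the Fredholm alternative and uniqueness of the invariant law, and conclude by a dyadic Borel--Cantelli argument. The Neumann version of this method is used in \cite{Leimkuhler2020}. Lemma \ref{lemExp} is a form of the exponential inequality in \cite{McKean1969}, and the imaginary exponent is a standard way to prove central limit theorems for stochastic integrals. Our contribution is to combine these devices so that the estimation theorems require no theory of Markov processes.

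Section \ref{sec2} fixes the assumptions and states the basic identity. Section \ref{sec3} states the results, including the case of one barrier, and Section \ref{sec4} proves them. Section \ref{sec5} gives examples, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

We write $\theta_0$ for the true parameter and $\Rightarrow$ for convergence in distribution. Our assumptions are as follows.
\begin{enumerate}[i.]
\item The function $f$ is continuous.
\item The function $f$ is nonzero at some point of the state space.
\item The parameter space is $\Theta=[\theta_0-\rho,\theta_0+\rho]$, with $\rho>0$.
\end{enumerate}
Throughout, $(X,L,R)$ is any solution of Eq.~\eqref{eqmodel} with $\theta=\theta_0$. The Lipschitz condition of \cite{HanZhang2022} implies condition i and guarantees a unique solution \cite{Lions1984}.

Define a positive probability density $\mu$ and a constant $F$ by
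\begin{equation}\label{eqF}
p(y)=\exp\Big(\frac{2\theta_0}{\sigma^2}\int_l^yf(r)\,\dd r\Big),\qquad
\mu(y)=\frac{p(y)}{\int_l^up(r)\,\dd r},\qquad F=\mu[f^2],
\end{equation}
where $\mu[b]=\int_l^ub(y)\mu(y)\,\dd y$. Conditions i and ii give $0<F<\infty$. For continuous $b$, define $g_b\in C^2([l,u])$ by
\begin{equation}\label{eqg}
g_b(l)=0,\qquad g_b'(y)=\frac{2}{\sigma^2\mu(y)}\int_l^yb(r)\mu(r)\,\dd r.
\end{equation}

\begin{lem}\label{lemP}
Assume condition i. If $b$ is continuous and $\mu[b]=0$, then almost surely, for all $T\geq0$,
\begin{equation}\label{eqP}
\int_0^Tb(X_t)\,\dd t=g_b(X_T)-g_b(x)-\sigma\int_0^Tg_b'(X_t)\,\dd W_t.
\end{equation}
\end{lem}

\begin{rmk}
In \cite{HanZhang2022}, $F$ is defined as the mean of $f^2$ under the invariant law, but the density of that law is printed with a minus sign in the exponent. The correct sign is the one in Eq.~\eqref{eqF}, in agreement with \cite[Section 4]{GlynnWang2013}. Remark \ref{rmkInv} checks that our $F$ is the intended constant. Section \ref{sec5} shows that the printed sign can give a false variance.
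\end{rmk}

From stochastic calculus we use It\^o's formula for continuous semimartingales and optional stopping in this form \cite{RevuzYor1999}: if $Z$ is a continuous local martingale, $\tau$ is a bounded stopping time and $|Z|$ is bounded by a constant on $[0,\tau]$, then $\EE Z_\tau=\EE Z_0$. We also use L\'evy's continuity theorem and Slutsky's theorem.

\section{Main Results}\label{sec3}

Both estimators are functions of
\[
A_T=\int_0^Tf^2(X_t)\,\dd t,\qquad
Y_T=\int_0^Tf(X_t)\,(\dd X_t-\dd L_t+\dd R_t).
\]
On the event $\{A_T=0\}$ they may be given any fixed value.

\subsection{Maximum likelihood estimator}

As in \cite{HanZhang2022}, the MLE $\hat\theta_T$ is the maximizer over $\Theta$ of
\[
\ell_T(\theta)=\frac{1}{\sigma^2T}\Big(\theta Y_T-\frac{\theta^2}{2}A_T\Big).
\]
The next statement contains Theorems 3 and 4 of \cite{HanZhang2022}.

\begin{thm}\label{thmMLE}
Assume conditions i--iii. For every $x\in[l,u]$, as $T\to\infty$,
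\[
\hat\theta_T\to\theta_0\quad\text{almost surely},\qquad
\sqrt T(\hat\theta_T-\theta_0)\Rightarrow\mathcal N(0,\sigma^2F^{-1}).
\]
\end{thm}

\subsection{Least squares estimator}

The LSE is $\tilde\theta_T=Y_T/A_T$. The next statement contains Theorems 5 and 6 of \cite{HanZhang2022}, with almost sure convergence in place of convergence in probability.

\begin{thm}\label{thmLSE}
Assume conditions i and ii. For every $x\in[l,u]$, as $T\to\infty$,
\[
\tilde\theta_T\to\theta_0\quad\text{almost surely},\qquad
\sqrt T(\tilde\theta_T-\theta_0)\Rightarrow\mathcal N(0,\sigma^2F^{-1}).
\]
\end{thm}

\subsection{Extension to one barrier}

Now let the state space be $[l,\infty)$, so that $u=\infty$ and $R=0$. This case is announced without proof in \cite[Remark 1]{HanZhang2022}. We add only the hypotheses needed for Eq.~\eqref{eqF} to make sense.

\begin{thm}\label{thmOne}
Assume conditions i--iii on $[l,\infty)$, and suppose that $\int_l^\infty p(y)\,\dd y<\infty$ and $F<\infty$. Then the conclusions of Theorems \ref{thmMLE} and \ref{thmLSE} hold for every $x\geq l$. If $f$ is globally Lipschitz, the hypothesis $F<\infty$ follows from the others.
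\end{thm}

\section{Proofs of the Main Results}\label{sec4}

\noindent\textbf{Proof of Lemma \ref{lemP}}. Since $\mu'=2\theta_0f\mu/\sigma^2$, Eq.~\eqref{eqg} gives
\[
\frac{\sigma^2}{2}g_b''+\theta_0fg_b'=\frac{\sigma^2}{2\mu}(\mu g_b')'=b.
\]
It\^o's formula, applied to any $C^2$ extension of $g_b$, therefore reads
\[
\dd g_b(X_t)=b(X_t)\,\dd t+\sigma g_b'(X_t)\,\dd W_t+g_b'(l)\,\dd L_t-g_b'(u)\,\dd R_t.
\]
Here $g_b'(l)=0$ by definition, and $g_b'(u)=0$ because $\mu[b]=0$.
\hfill$\square$

\medskip
For a continuous function $h$ and $z\in\mathbb C$, put
\begin{equation}\label{eqZ}
N_t=\int_0^th(X_r)\,\dd W_r,\qquad Q_t=\int_0^th^2(X_r)\,\dd r,\qquad
Z_t=e^{zN_t-z^2Q_t/2}.
\end{equation}
By It\^o's formula $\dd Z_t=zZ_t\,\dd N_t$, so $Z$ is a continuous local martingale with $Z_0=1$.

\begin{lem}\label{lemExp}
For each $\varepsilon>0$, almost surely $\sup_{t\geq0}(|N_t|-\varepsilon Q_t)<\infty$. In particular, if $h$ is bounded, then $N_T/T\to0$ almost surely.
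\end{lem}

\noindent\textbf{Proof of Lemma \ref{lemExp}}. Let $z$ be real, and let $\tau$ be the first time at which $Z$ reaches a level $a>1$. Then $a\,\PP(\tau\leq t)\leq\EE Z_{t\wedge\tau}=1$. Letting $t\to\infty$ and then $a\to\infty$ shows that $\sup_tZ_t<\infty$ almost surely. For $z=\pm2\varepsilon$ we have $\log Z_t=2\varepsilon(\pm N_t-\varepsilon Q_t)$, which proves the first claim. If $h$ is bounded, it follows that $\limsup_T|N_T|/T\leq\varepsilon\|h\|_\infty^2$ almost surely. Let $\varepsilon\to0$ along a sequence.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorems \ref{thmMLE} and \ref{thmLSE}}. Put $M_T=\int_0^Tf(X_t)\,\dd W_t$. By Eq.~\eqref{eqmodel}, $Y_T=\theta_0A_T+\sigma M_T$, and so
\begin{equation}\label{eqerr}
\tilde\theta_T-\theta_0=\sigma M_T/A_T\qquad\text{on }\{A_T>0\}.
\end{equation}

\emph{Consistency.} Take $b=f^2-F$ in Eq.~\eqref{eqP}, so that the left side is $A_T-FT$. The functions $g_b$, $g_b'$ and $f$ are bounded on $[l,u]$. Hence Lemma \ref{lemExp}, with $h=g_b'$ and with $h=f$, gives
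\[
A_T/T\to F>0\quad\text{and}\quad M_T/T\to0\qquad\text{almost surely}.
\]
By Eq.~\eqref{eqerr}, $\tilde\theta_T\to\theta_0$ almost surely.

\emph{Normality.} Fix $s\in\mathbb R$, and take $h=f$ and $z=\mathrm{i}s/\sqrt T$ in Eq.~\eqref{eqZ}. On $[0,T]$ we have $|Z_t|\leq e^{s^2\|f\|_\infty^2/2}$, so
\[
1=\EE Z_T=\EE\big[e^{\mathrm{i}sM_T/\sqrt T}\,e^{s^2A_T/(2T)}\big].
\]
Therefore, by bounded convergence,
\begin{equation}\label{eqcf}
\big|e^{s^2F/2}\,\EE e^{\mathrm{i}sM_T/\sqrt T}-1\big|
\leq\EE\big|e^{s^2F/2}-e^{s^2A_T/(2T)}\big|\to0.
\end{equation}
Thus $M_T/\sqrt T\Rightarrow\mathcal N(0,F)$. Eq.~\eqref{eqerr} and Slutsky's theorem give $\sqrt T(\tilde\theta_T-\theta_0)\Rightarrow\mathcal N(0,\sigma^2F^{-1})$.

\emph{The MLE.} When $A_T>0$, the function $\ell_T$ is a strictly concave quadratic with its maximum at $\tilde\theta_T$. Almost surely $\tilde\theta_T\in\Theta$ for all large $T$, and then $\hat\theta_T=\tilde\theta_T$. Both conclusions therefore pass to $\hat\theta_T$.
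\hfill$\square$

\begin{rmk}\label{rmkInv}
For any continuous $b$, applying the two lemmas to $b-\mu[b]$ gives $T^{-1}\int_0^Tb(X_t)\,\dd t\to\mu[b]$ almost surely, from every starting point. If $\nu$ is an invariant law, bounded convergence gives
\[
\int b\,\dd\nu=\int\EE_x\Big[\frac1T\int_0^Tb(X_t)\,\dd t\Big]\,\nu(\dd x)\to\mu[b].
\]
So $\nu$ has density $\mu$, and $F=\int f^2\,\dd\nu$.
\end{rmk}

This completes the case of two barriers. On a half-line $g_b$ may be unbounded, and we need one more lemma. Its second step is a Foster--Lyapunov estimate of the kind used in \cite{MeynTweedie1993}.

\begin{lem}\label{lemOne}
Under the hypotheses of Theorem \ref{thmOne}, $\EE|A_T/T-F|\to0$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lemOne}}. Write $S_T(b)=T^{-1}\int_0^Tb(X_t)\,\dd t$. Since $R=0$, the proof of Lemma \ref{lemP} gives Eq.~\eqref{eqP} for every continuous $b$ on $[l,\infty)$. Lemma \ref{lemExp} is unchanged. Fix a continuous, compactly supported $\chi\geq0$ with $\mu[\chi]=1$.

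First, let $b$ be continuous and compactly supported in $[l,\infty)$, with $\mu[b]=0$. Then $g_b'$ vanishes to the right of the support of $b$, so $g_b$ and $g_b'$ are bounded. Eq.~\eqref{eqP}, Lemma \ref{lemExp} and bounded convergence give
\begin{equation}\label{eqcompact}
\EE|S_T(b)|\to0.
\end{equation}

Second, let $v\geq0$ be continuous with $\mu[v]<\infty$, and take $b=\mu[v]\chi-v$. For $y$ to the right of the support of $\chi$,
\[
\int_l^yb(r)\mu(r)\,\dd r=\int_y^\infty v(r)\mu(r)\,\dd r\geq0.
\]
So $g_b$ is eventually nondecreasing, and $\inf g_b>-\infty$. For $n>x$ let $\zeta_n=\inf\{t:X_t\geq n\}$. Up to time $T\wedge\zeta_n$ the other terms of Eq.~\eqref{eqP} are bounded, hence so is the stochastic integral. Taking expectations at that time, we obtain
\[
\EE\int_0^{T\wedge\zeta_n}v(X_t)\,\dd t\leq\|\chi\|_\infty\,\mu[v]\,T+g_b(x)-\inf g_b.
\]
Since $X$ is continuous, $\zeta_n\to\infty$, and monotone convergence yields
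\begin{equation}\label{eqtail}
\limsup_{T\to\infty}\EE S_T(v)\leq\|\chi\|_\infty\,\mu[v].
\end{equation}

Finally, let $\phi=f^2-F$. Choose continuous, compactly supported functions $\kappa_n$ with $0\leq\kappa_n\uparrow1$, and put $b_n=\kappa_n\phi-\mu[\kappa_n\phi]\chi$. Then $\mu[b_n]=\mu[\phi]=0$. Apply Eq.~\eqref{eqcompact} to $b_n$ and Eq.~\eqref{eqtail} to $|\phi-b_n|$ to get
\[
\limsup_{T\to\infty}\EE|S_T(\phi)|\leq\|\chi\|_\infty\,\mu\big[|\phi-b_n|\big]
\leq2\|\chi\|_\infty\,\mu\big[(1-\kappa_n)|\phi|\big].
\]
The right side tends to $0$ as $n\to\infty$, and $S_T(\phi)=A_T/T-F$.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thmOne}}. By Lemma \ref{lemOne}, $A_T/T\to F>0$ in probability. Since $A$ is nondecreasing, $A_T\to\infty$ almost surely. Lemma \ref{lemExp} with $h=f$ then gives $\limsup_T|M_T|/A_T\leq\varepsilon$ almost surely, for each $\varepsilon>0$. By Eq.~\eqref{eqerr}, $\tilde\theta_T\to\theta_0$ almost surely.

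Let $\eta=T\wedge\inf\{t:A_t\geq2FT\}$. Then $A_\eta/T=\min(A_T/T,2F)$ is bounded and tends to $F$ in probability. Stopping $Z$ at $\eta$ therefore gives Eq.~\eqref{eqcf} with $M_\eta$ and $A_\eta$ in place of $M_T$ and $A_T$. Since $\PP(\eta\neq T)\leq\PP(A_T\geq2FT)\to0$, we again have $M_T/\sqrt T\Rightarrow\mathcal N(0,F)$. Slutsky's theorem and the passage to $\hat\theta_T$ apply as before.

For the last assertion, suppose that $f$ has Lipschitz constant $K$ and that $p$ is integrable. Then $c=2\theta_0/\sigma^2$ is nonzero, since otherwise $p\equiv1$. Using $\mu'=cf\mu$ and integrating by parts,
\[
c^2\int_l^yf^2\mu\,\dd r=\mu'(y)-\mu'(l)-c\int_l^yf'\mu\,\dd r\leq\mu'(y)-\mu'(l)+|c|K.
\]
As $\mu$ is integrable, $\liminf_{y\to\infty}\mu'(y)\leq0$. Hence $c^2F\leq|c|K-\mu'(l)<\infty$.
\hfill$\square$

\section{Examples}\label{sec5}

\begin{enumerate}[a.]
\item Let $[l,u]=[0,1]$, $f(y)=y$ and $\theta_0=\sigma=1$. The density $\mu$ is proportional to $e^{y^2}$ and is increasing, so $F>1/3$. The density printed in \cite{HanZhang2022} is proportional to $e^{-y^2}$ and gives a value below $1/3$. Numerically, the asymptotic variance is about $2.33$, whereas the printed sign gives about $3.94$.

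\item The function $f(y)=\sqrt y$ on $[0,3]$ is used in the simulations of \cite{HanZhang2022} but is not Lipschitz. Theorems \ref{thmMLE} and \ref{thmLSE} apply to every solution with this drift function.

\item On $[0,\infty)$, let $f(y)=y$ and $\theta_0<0$. Then $\mu$ is a half-normal density and $F=\sigma^2/(2|\theta_0|)$, so Theorem \ref{thmOne} gives the asymptotic variance $2|\theta_0|$. By contrast, the one-sided simulations of \cite{HanZhang2022} take $\theta_0>0$ with $f(y)=\sin(2\pi y)$ or $f(y)=\sqrt y$. There $p\geq1$, so $\mu$ and $F$ are not defined.
\end{enumerate}

\section{Conclusion}\label{sec6}

With two barriers, strong consistency and asymptotic normality of both estimators follow from the identity \eqref{eqP} and the exponential \eqref{eqZ}, for every continuous drift function that is not identically zero and for every starting point. With one barrier, a truncation gives the same conclusions whenever $p$ is integrable and $F$ is finite. The case in which $p$ is not integrable is not treated here.

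\end{document}
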